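\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{assD}{Assumption D}
\newtheorem*{assX}{Assumption X}
\newtheorem*{assT}{Assumption T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tlo}{\underline{\theta}}
\newcommand{\thi}{\bar{\theta}}

\title{Auction design with ambiguity:\\ A short proof of the Baik--Hwang reduction theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Baik and Hwang (2021). The theorem concerns maxmin bidders whose priors form a divergence neighborhood of the seller's atomless belief. The allocation rule is fixed, is deterministic apart from ties, and has non-decreasing minimum winning probabilities. Winning and losing transfers obey a linear constraint of the kind that Baik and Hwang specify. The theorem reduces the seller's problem to one over win-lose dependent transfers. We prove it by writing down one such transfer and checking that no admissible transfer earns more. The argument dispenses with two of the original hypotheses, and it shows that an optimum exists and has a closed form.
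\end{abstract}

\section{Introduction}

We consider a seller who has fixed an allocation rule and must choose transfers for bidders with maxmin expected utility preferences \citep{GS89}. If transfers are unrestricted, she does best by insuring the bidders fully \citep{BOP06}. \citet{BH21}, hereafter BH, ask what happens when a linear constraint on winning and losing transfers may rule out full insurance. They assume that the bidders' priors form a divergence neighborhood of the seller's belief, and that the allocation rule is monotone and deterministic apart from ties. Their Theorem~1 says that the seller may then confine herself to \emph{win-lose dependent} transfers that satisfy an envelope formula. Their optimality results for the first-price and all-pay auctions rest on this theorem.

BH prove the theorem by improving an arbitrary feasible transfer. They show that conditional expectation raises worst-case utility, average the transfer over winning and over losing, repair the result if losing has become better than winning, and shift it to restore incentive compatibility. Types that always win or always lose need constructions of their own.

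Our proof modifies no transfer. We name a single candidate: each bidder pays her all-pay bid and takes a side bet on winning, priced at her minimum winning probability. The stake is raised until she is fully insured or the transfer constraint binds. In the first case, the seller's own belief shows that no admissible transfer earns more. In the second case, this follows by combining two linear inequalities.

This route needs no monotonicity theorem for conditional expectations, no repair or shift, and no constructions for extreme types. It also avoids proving that a worst-case belief exists and differentiating the utility function. The continuity of the divergence and the restriction on types that win for sure are therefore never used. We keep two ingredients of the earlier work, and prove both in full: the standard incentive inequalities, and BH's coarsening of a belief in the case of two events.

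Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the theorem and derives it from two propositions, which are proved in the Appendix. Section~\ref{sec:appl} evaluates the candidate in BH's two leading classes of transfers. Section~\ref{sec:disc} discusses earlier work and concludes.

\section{Model}\label{sec:model}

The model and the labels of the assumptions are those of BH.

\subsection{Agents and preferences}

There are two bidders and one object. Valuations are private and independent, and lie in $\Theta=[\tlo,\thi]$, where $0<\tlo<\thi$. The Borel $\sigma$-algebra of $\Theta$ is $\mathcal B$. The seller is ambiguity neutral, and her belief $P$ about each valuation is atomless.

A \emph{divergence} $D$ attaches a value in $[0,\infty]$ to any two probability measures on a common sub-$\sigma$-algebra of $\mathcal B$. For a fixed $\eta\in(0,\infty)$, each bidder's priors about her competitor's type form the set
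\[
\Delta=\{Q \text{ a probability measure on }\mathcal B: D(Q\|P)\le\eta\}.
\]
She ranks payoffs by the infimum of their expectations over $\Delta$. We write $Q_{\mathcal E}$ for the restriction of $Q$ to a $\sigma$-algebra $\mathcal E$.

\begin{assD}
For all $\sigma$-algebras $\mathcal E\subset\mathcal A\subset\mathcal B$ and all probability measures $P,Q$ on $\mathcal A$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[\textbf{D1.}] $D(P\|P)=0$.
\item[\textbf{D2.}] The map $\epsilon\mapsto D(\epsilon Q+(1-\epsilon)P\|P)$ is continuous on $[0,1]$ whenever $Q$ has a bounded density with respect to $P$.
\item[\textbf{D3.}] $D(Q\|P)<\infty$ implies $Q\ll P$.
\item[\textbf{D4.}] $D(Q_{\mathcal E}\|P_{\mathcal E})\le D(Q\|P)$.
\item[\textbf{D5.}] Equality holds in D4 whenever $dQ_{\mathcal E}/dP_{\mathcal E}=dQ/dP$ holds $P$-a.e.
\end{itemize}
\end{assD}

\subsection{Mechanism design}

A mechanism is a pair of bounded measurable maps $x,t:\Theta^2\to\mathbb R^2$, called the allocation rule and the transfer rule. If bidder $i$ reports $\theta$ against a report $\theta'$, her winning probability is $x_i(\theta,\theta')\ge0$ and her payment is $t_i(\theta,\theta')$. We require $x_1(\theta,\theta')+x_2(\theta',\theta)\le1$. Put
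\begin{align*}
X_i(\theta)&=\E_P[x_i(\theta,\cdot)], &
X_i^{\min}(\theta)&=\inf_{Q\in\Delta}\E_Q[x_i(\theta,\cdot)],\\
T_i(\theta)&=\E_P[t_i(\theta,\cdot)], &
U_i^{\min}(\theta)&=\inf_{Q\in\Delta}\E_Q[\theta x_i(\theta,\cdot)-t_i(\theta,\cdot)].
\end{align*}

\begin{definition}
The mechanism $(x,t)$ is \emph{feasible} if it is individually rational and incentive compatible. That is, for all $i$ and all $\theta,z\in\Theta$,
\[
U_i^{\min}(\theta)\ge0
\qquad\text{and}\qquad
U_i^{\min}(\theta)\ge\inf_{Q\in\Delta}\E_Q[\theta x_i(z,\cdot)-t_i(z,\cdot)].
\]
\end{definition}

The allocation rule $x$ is given, and the transfer rule must lie in a class $\mathcal T$.

\begin{assX}
For each $i$: (i) $x_i(\theta,\theta')\in\{0,1\}$ whenever $\theta'\ne\theta$; (ii) $X_i(\theta)<1$ whenever $\theta<\thi$; (iii) $X_i^{\min}$ is non-decreasing.
\end{assX}

\begin{assT}
There are constants $0\le\alpha\le\beta\le1$ and $K\ge0$ such that $\mathcal T$ consists of the transfer rules satisfying
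\[
\alpha t_i(\theta,\theta^w)-\beta t_i(\theta,\theta^l)\le K
\]
for all $i$, all $\theta<\thi$, and all $\theta^w,\theta^l$ with $x_i(\theta,\theta^w)=1$ and $x_i(\theta,\theta^l)=0$.
\end{assT}

Call $t$ \emph{admissible} if $(x,t)$ is feasible and $t\in\mathcal T$. The seller's \emph{optimal transfer problem} is
\begin{equation}\label{P}
\sup_t\Big\{\sum_i\int_\Theta T_i\,dP:\ t\text{ is admissible}\Big\}.\tag{$\mathbf P$}
\end{equation}

\section{Main Result}\label{sec:main}

\subsection{Statement}

\begin{definition}
A transfer rule $t$ is \emph{win-lose dependent} if, for each $i$, there are functions $t_i^w,t_i^l:\Theta\to\mathbb R$ such that, for all $\theta$ and $\theta'$,
\[
t_i(\theta,\theta')=t_i^w(\theta)x_i(\theta,\theta')+t_i^l(\theta)[1-x_i(\theta,\theta')]
\quad\text{and}\quad t_i^w(\theta)-t_i^l(\theta)\le\theta .
\]
\end{definition}

The \emph{reduced problem} is
\begin{equation}\label{R}
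\sup_t\left\{\sum_i\int_\Theta T_i\,dP:\
\begin{array}{l}
\text{(i) $t$ is win-lose dependent,}\\[2pt]
\text{(ii) $U_i^{\min}(\theta)=\int_{\tlo}^{\theta}X_i^{\min}(z)\,dz$ for all $i,\theta$,}\\[2pt]
\text{(iii) $t\in\mathcal T$}
\end{array}\right\}.\tag{$\mathbf R$}
\end{equation}

Neither problem has a constraint linking $t_1$ to $t_2$. We therefore treat one bidder at a time and drop the index $i$. Write $p=X_i$, $q=X_i^{\min}$ and $U=U_i^{\min}$, and let
\[
u(\theta)=\int_{\tlo}^{\theta}q(z)\,dz,\qquad
b(\theta)=\theta q(\theta)-u(\theta),\qquad
c(\theta)=\alpha+(\beta-\alpha)q(\theta).
\]
Here $c\ge0$. Since $q$ is non-decreasing with values in $[0,1]$, we have $0\le u(\theta)\le\theta q(\theta)$, and so $0\le b(\theta)\le\theta$. Our candidate is
\begin{equation}\label{eq:star}
t^*(\theta,\theta')=b(\theta)+s^*(\theta)\,[x(\theta,\theta')-q(\theta)],
\qquad
s^*(\theta)=\min\Big\{\theta,\ \frac{K+(\beta-\alpha)b(\theta)}{c(\theta)}\Big\},
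\end{equation}
where the fraction is read as $+\infty$ if $c(\theta)=0$.

\begin{theorem}\label{thm:main}
Let $x$ be given, and assume D1, D3--D5, X(i), X(iii) and T. Then:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $t^*$ solves both \eqref{P} and \eqref{R};
\item[(ii)] every solution of \eqref{R} is a solution of \eqref{P}.
\end{itemize}
\end{theorem}

Part (ii) is Theorem~1 of BH, who also assume D2 and X(ii).

\subsection{Proof}\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force in this section, in Section~\ref{sec:appl} and in the Appendix. We omit the argument $\theta$ when it is fixed. The first proposition places $t^*$ in the constraint sets of both problems.

\begin{proposition}[Feasibility]\label{prop:feas}
(i) Every transfer rule that meets the constraints of \eqref{R} is admissible. (ii) Formula \eqref{eq:star} defines a transfer rule that meets these constraints.
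\end{proposition}
\begin{proof} See Appendix~\ref{app}. \end{proof}

The second proposition says that the interim revenue of $t^*$, namely $b+s^*(p-q)$, cannot be exceeded below the highest type.

\begin{proposition}[Revenue bound]\label{prop:bound}
If $t$ is admissible, then $T\le b+s^*(p-q)$ at every $\theta<\thi$.
\end{proposition}
\begin{proof} See Appendix~\ref{app}. \end{proof}

Both proofs use the identity
\begin{equation}\label{eq:id}
c\,(y^w-y^l)=[\alpha y^w-\beta y^l]+(\beta-\alpha)\,[q y^w+(1-q)y^l]
\qquad(y^w,y^l\in\mathbb R),
\end{equation}
which one checks by comparing coefficients. To interpret it, let $y^w$ and $y^l$ be a type's average payments on winning and on losing. The transfer constraint caps the first bracket at $K$, and feasibility caps the second at $b$. The identity turns these into a cap on the stake $y^w-y^l$. Each unit of stake is worth $p-q$ to the seller, because she expects the bidder to win with probability $p$ while the bet is priced at $q$.

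\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:feas}, the constraint set of \eqref{R} contains $t^*$ and lies inside that of \eqref{P}. Since $P(\{\thi\})=0$, integrating the bound of Proposition~\ref{prop:bound} and summing over bidders shows that $t^*$ solves \eqref{P}. Hence it also solves \eqref{R}. Any solution of \eqref{R} is admissible and earns as much as $t^*$, so it solves \eqref{P}.
\end{proof}

\section{Optimal transfer rules in two classes}\label{sec:appl}

The optimal rules in BH's Propositions~3 and~4 now follow by substitution in \eqref{eq:star}. Under $t^*$ a winner pays $t^w=b+s^*(1-q)$ and a loser pays $t^l=b-s^*q$.

\subsection{Limited premium transfers}

Let $\alpha=0$ and $\beta=1$, so that $c=q$. If $u\le K$, then $s^*=\theta$. If $u>K$, then $q>0$ and $s^*=(K+b)/q$. Thus
\[
(t^w,t^l)=
\begin{cases}
(\theta-u,\ -u)&\text{if }u\le K,\\
\big(\theta-K-(u-K)/q,\ -K\big)&\text{if }u>K.
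\end{cases}
\]
For $K=0$ and the efficient allocation rule, BH identify this mechanism with the first-price auction (their Corollary~2).

\subsection{Winner-favored transfers}

Let $\alpha=\beta=1$ and $K=0$. Then $s^*=0$, so $t^w=t^l=b$. For the efficient allocation rule, BH identify this mechanism with the all-pay auction (their Corollary~3). This is why we call $b$ the all-pay bid.

\section{Discussion}\label{sec:disc}

\subsection{Related literature}

\paragraph{The original proof.}
The model and the reduction theorem are due to BH, and theirs is the only earlier proof that we know.\footnote{All comparisons refer to the arXiv paper. The problem is also treated in the second chapter of \citet{Baik23}, whose text we have not consulted.} The belief $\bar Q$ in our Appendix is their coarse belief for the partition into winning and losing. Our check of incentive compatibility follows their Proposition~1(ii), with a limit in place of a minimizing belief. Formula \eqref{eq:star} extends their observation, made after their theorem for the two classes of Section~\ref{sec:appl}, that the seller wants the smallest possible gap between the winning and losing payoffs.

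What is new is to start from this candidate and to bound every admissible transfer directly through \eqref{eq:id}. This replaces the general form of their Proposition~2, the construction in their Corollary~1, and both lemmas of their Appendix~B.

\paragraph{Incentives and insurance.}
The envelope formula and the use of monotonicity go back to \citet{Myerson81}. The inequality $U\ge u$ is due to \citet{BOP06}, as is the optimality of full insurance, which underlies the case $s^*=\theta$ of our bound. \citet{GMSZ22} show that full insurance is also optimal for bidders with constant risk aversion. Averaging payments over the winning event is a familiar device; for example, \citet[Lemma~7.1]{FH18} use it for bidders with budgets.

\subsection{Conclusion}

Under the hypotheses of Theorem~\ref{thm:main}, the reduction to win-lose dependent transfers follows from one explicit transfer and one revenue bound. The proof uses only three facts about $\Delta$: it contains $P$, its members are absolutely continuous with respect to $P$, and it is closed under the coarsening $Q\mapsto\bar Q$ in \eqref{eq:coarse}. The third fact, which is the step we retain from BH, cannot simply be omitted.

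\begin{example}
Let $\Theta=[1,2]$, and write $v=\theta-1$ and $v'=\theta'-1$. Let $P$ be uniform, let $Q$ have distribution function $v^2$, and replace $\Delta$ by $\{P,Q\}$. Take the efficient allocation rule, with $\alpha=K=0$ and $\beta=1$. Then $p=v$, $q=v^2$, $u=v^3/3$ and $t^*=(\theta-v/3)x$. By \eqref{eq:form} and \eqref{eq:id}, a rule meeting the constraints of \eqref{R} earns $b+s(p-q)$ with $s\le s^*$ at interior types, so $t^*$ still solves \eqref{R}.

Now add the payment $(1-v)(4v/3-2v')x$. Its mean is $0$ under $Q$ and $(1-v)v^2/3$ under $P$. Truthful reporting then yields $u(\theta)$ under both priors, while a report $z$ yields $\theta q(z)-b(z)\le u(\theta)$ under $Q$. Losers still pay nothing. The new rule is thus admissible and earns $1/36$ more per bidder, so $t^*$ does not solve \eqref{P}.
\end{example}

\appendix
\section{Proofs for Section~\ref{sec:proof}}\label{app}

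\begin{proof}[Proof of Proposition~\ref{prop:feas}]
The win-lose dependent rules are those of the form $t=t^l+sx$ with $s=t^w-t^l\le\theta$. For such a rule, $U=(\theta-s)q-t^l$, because $\theta-s\ge0$. Hence $U=u$ if and only if $t^l=b-sq$. Constraints (i) and (ii) of \eqref{R} therefore say exactly that
\begin{equation}\label{eq:form}
t(\theta,\theta')=b(\theta)+s(\theta)\,[x(\theta,\theta')-q(\theta)]
\quad\text{for some function $s$ with } s(\theta)\le\theta .
\end{equation}

(i) Let $t\in\mathcal T$ have the form \eqref{eq:form}. It is individually rational, since $U=u\ge0$. Suppose that type $\theta$ reports $z$. Along a sequence of priors with $\E_Q[x(z,\cdot)]\to q(z)$, her expected payment tends to $b(z)$. Her worst-case utility is therefore at most
\[
\theta q(z)-b(z)=u(z)+(\theta-z)q(z)\le u(\theta)=U(\theta).
\]
The inequality holds for $z$ on either side of $\theta$, because $q$ is non-decreasing.

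(ii) The function $q$ is monotone, so $b$, $c$ and $s^*$ are measurable. Both $b$ and $s^*$ take values in $[0,\thi]$. Thus $t^*$ is bounded and measurable, and it has the form \eqref{eq:form}. Its winning and losing payments satisfy $t^w-t^l=s^*$ and $qt^w+(1-q)t^l=b$. By \eqref{eq:id} and the definition of $s^*$,
\[
\alpha t^w-\beta t^l=cs^*-(\beta-\alpha)b\le K .
\]
Hence $t^*\in\mathcal T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
For $z<z'$, incentive compatibility gives
\[
U(z')\ge\inf_{Q\in\Delta}\Big\{\E_Q[zx(z,\cdot)-t(z,\cdot)]+(z'-z)\E_Q[x(z,\cdot)]\Big\}
\ge U(z)+(z'-z)q(z).
\]
Sum this along a partition of $[\tlo,\theta]$ and use $U(\tlo)\ge0$. Then $U(\theta)$ is at least every left Riemann sum of the monotone function $q$, so $U(\theta)\ge u(\theta)$. Equivalently,
\begin{equation}\label{eq:rent}
\E_Q[t(\theta,\cdot)]\le\theta\,\E_Q[x(\theta,\cdot)]-u(\theta)
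\qquad\text{for all }Q\in\Delta .
\end{equation}

Fix $\theta<\thi$. By D1, $P\in\Delta$. Hence $q\le p$, and \eqref{eq:rent} gives $T\le\theta p-u=b+\theta(p-q)$. This is the claim if $s^*=\theta$ or $q=p$. So assume that $s^*<\theta$ and $q<p$. Then $c>0$ and $cs^*=K+(\beta-\alpha)b$.

Let $W=\{\theta':x(\theta,\theta')=1\}$ and $L=\Theta\setminus W$. By X(i), $x(\theta,\cdot)=\mathbf 1_W$ except possibly at the point $\theta$. This point is $P$-null, so D3 gives $\E_Q[x(\theta,\cdot)]=Q(W)$ for all $Q\in\Delta$. We have $P(W)=p>q\ge0$. Also $P(L)>0$, since otherwise D3 would give $q=1$. We may thus define
\[
y^w=\E_P[t(\theta,\cdot)\mid W],\qquad y^l=\E_P[t(\theta,\cdot)\mid L].
\]
Integrating the inequality in Assumption~T against $P(\cdot\mid W)\otimes P(\cdot\mid L)$ yields
\begin{equation}\label{eq:capK}
\alpha y^w-\beta y^l\le K .
\end{equation}

For $Q\in\Delta$, put
\begin{equation}\label{eq:coarse}
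\bar Q=Q(W)\,P(\cdot\mid W)+Q(L)\,P(\cdot\mid L).
\end{equation}
This measure agrees with $Q$ on $\mathcal E=\{\emptyset,W,L,\Theta\}$. Its density $d\bar Q/dP$ is $\mathcal E$-measurable, and so equals $d\bar Q_{\mathcal E}/dP_{\mathcal E}$. By D5 and D4,
\[
D(\bar Q\|P)=D(Q_{\mathcal E}\|P_{\mathcal E})\le D(Q\|P)\le\eta .
\]
Therefore \eqref{eq:rent} applies to $\bar Q$, and reads $Q(W)y^w+Q(L)y^l\le\theta Q(W)-u$. Letting $Q(W)\to q$, we obtain
\begin{equation}\label{eq:capb}
qy^w+(1-q)y^l\le b .
\end{equation}

Substituting \eqref{eq:capK} and \eqref{eq:capb} into \eqref{eq:id} gives $c(y^w-y^l)\le K+(\beta-\alpha)b=cs^*$. Hence $y^w-y^l\le s^*$, and
\[
T=py^w+(1-p)y^l=[qy^w+(1-q)y^l]+(y^w-y^l)(p-q)\le b+s^*(p-q).\qedhere
\]
\end{proof}

\end{document}
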